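# Efficient Planning with Approximately Linear State Values Loses a Horizon Factor, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\eta$ be the error of the best linear approximation of the optimal state-value function of an MDP with discount factor $\gamma$. Global minimization of the Bellman residual guarantees a policy loss of order $\eta/(1-\gamma)$, while approximate linear programming guarantees order $\eta/(1-\gamma)^2$. Minimizing the residual is NP-hard, but a planner might obtain the same guarantee through nonlinear value functions, memory, or tree search. We rule this out, assuming that Goldreich's generator on random hypergraphs is pseudorandom for every polynomial stretch. Every polynomial-time planner with a black-box simulator loses $\Omega(\eta/(1-\gamma)^2)$ on some MDPs with polynomially many actions, with a constant that depends on the planner. This holds even if it can simulate before every decision and sample from a distribution that covers all policies, in which case polynomially many samples suffice for the better guarantee. For planners that do not simulate from the current state, we determine the exact factor multiplying the minimal Bellman residual. It is $2\gamma/(1-\gamma)$ with unlimited computation and, under the same assumption, $2\gamma/(1-\gamma)^2$ in polynomial time with an exponent independent of the number of actions.

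## 1. Motivation

A large Markov decision process (MDP) is commonly solved by approximating its value function with a linear combination of features. The method is reliable if good features are guaranteed to yield a good policy. Such guarantees multiply the approximation error $\eta$ by a power of the horizon $H=1/(1-\gamma)$. Since values are of order $H$, this power decides how accurate the features must be to be useful at all.

*Approximate linear programming* (ALP) is tractable, but its policy loss bounds are of order $H^2\eta$ (de Farias and Van Roy, 2003; Shariff and Szepesvári, 2020). *Approximate bilinear programming* (ABP), proposed by Petrik and Zilberstein (2010), minimizes the Bellman residual globally and achieves order $H\eta$. Its authors justify the cost of global optimization by proving that minimizing the residual is NP-hard.

That result concerns one way of computing a policy. A planner need not minimize the residual, or act greedily with respect to a representable value function. Robust dynamic programming, for example, saves a factor of $H$ in polynomial time when the features form a state aggregation (Petrik and Subramanian, 2014). The question is whether some efficient method does so for general linear features.

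We show that none does, assuming local pseudorandom generators with polynomial stretch. For every efficient planner with a black-box simulator, we construct MDPs with polynomially many actions in which the optimal return is $\Omega(H)$ and $\eta=O(1/H)$. The planner earns at most 1, although it can sample from a distribution that covers every policy. Residual minimization on polynomially many samples comes within a constant of the optimum.

Section 2 defines the setting, and Section 3 gives the guarantees of ABP and ALP in it. Section 4 states the lower bounds. Section 5 constructs the hard MDPs, and Section 6 analyzes their samples and completes the proofs. Section 7 discusses related work. The upper bounds are proved in the appendix.

## 2. Framework and Notation

An MDP has a finite set of states, $k$ actions, transition matrices $P_a$, rewards $r_a$, an initial distribution $\alpha$, and a rational discount factor $\gamma\in(0,1)$. We write $L_av=r_a+\gamma P_av$ and $Lv=\max_aL_av$, and we define $P_\pi$ and $L_\pi$ likewise for a policy $\pi$. The optimal value function is $v^*$. Also, $[n]=\{1,\dots,n\}$.

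Each state has features $\phi(s)\in[-1,1]^d$, which form the rows of a matrix $\Phi$. The *representable* value functions are $\mathcal M=\{\Phi x:x\in X\}$ for a given polytope $X$. A number $B$ bounds the scale: $X\subseteq[-B,B]^d$, $\|r_a\|_\infty\le B/H$, and $\|v\|_\infty\le B$ for $v\in\mathcal M$. Define
$$\eta=\min_{v\in\mathcal M}\|v-v^*\|_\infty,\qquad \beta=\min_{v\in\mathcal M}\|v-Lv\|_\infty .$$
Because $L$ is a contraction, $\beta\le(1+\gamma)\eta$, and $\|v-v^*\|_\infty\le H\|v-Lv\|_\infty$ for every $v$.

All instances satisfy the following standard condition, which removes the need to explore.

**Assumption 1 (Concentrability).** There are a distribution $\mu$ and a number $C$ such that $\Pr(s_t=s)\le C\mu(s)$ for all times $t$, all states $s$, and all policies started from $\alpha$, including history-dependent ones.

The *one-step sample* of a state $s$ consists of $\phi(s)$ and, for each action $a$, the reward $r_a(s)$ and the expected next features $\psi(s,a)=\sum_{s'}P_a(s,s')\phi(s')$. It determines the Bellman residual and the greedy action at $s$ for every representable value function.

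**Definition 2.** A *planner* is a randomized algorithm that receives $\gamma,k,B,C,X$ and controls a trajectory $s_0,s_1,\dots$ with $s_0\sim\alpha$. It observes states through their one-step samples and may keep any memory. Before each decision it may draw states from $\alpha$ and $\mu$, and it may draw successors of any state it has encountered, under any action. Its *loss* is $\alpha^{\mathsf T}v^*$ minus its expected discounted return.

Let $N$ be the maximum of $d,k,C,H,B$ and the bit lengths of the input and of a one-step sample. A planner is *efficient* if, for some constant $K$, each decision takes time at most $N^K$. It is *reactive* if it never draws successors of states on the controlled trajectory.

Training counts as part of the first decision. Thus, any method that computes a value function in advance and then acts greedily using one-step samples is reactive. Rollouts and tree search from the current state are allowed for general planners.

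## 3. Value Function Approximation

This section records the two guarantees against which we measure the lower bounds. Both follow from standard techniques. The first concerns residual minimization, which is the problem that robust ABP solves up to a constant shift of the value function.

**Proposition 3.** *For $\delta>0$, draw $\mathrm{poly}(N,1/\delta)$ states from $\mu$, and minimize the largest value of $|v-Lv|$ on them over $v\in\mathcal M$. The greedy policy has expected loss at most $2\gamma H\beta+\delta$.*

No reactive planner improves this factor. Take $k$ equally likely initial states with zero rewards, and let all features be zero. In the $i$th initial state, action $i$ leads to an absorbing state with reward $\beta$, and the other actions lead to one with reward $-\beta$. The initial states have identical samples, so the loss is $(1-1/k)2\gamma H\beta$.

The second guarantee uses only the convex constraints of ALP.

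**Proposition 4.** *For $\delta>0$, a reactive planner with running time $\mathrm{poly}(N,1/\delta)$ has loss at most $2\gamma H^2\beta+\delta$.*

In terms of $\eta$, the two bounds are at most $4H\eta+\delta$ and $4H^2\eta+\delta$.

## 4. Lower Bounds on the Policy Loss

A complexity assumption is necessary, since Proposition 3 would give an efficient planner if P = NP. We use the generator of Goldreich (2000).

**Assumption 5 (Local pseudorandom generators).** For every integer $q>1$ there are $\ell\ge2$, a predicate $f:\{0,1\}^\ell\to\{0,1\}$, and $\nu\in(0,1]$ with the following property. Draw $z\in\{0,1\}^n$ uniformly. Draw $n^q$ independent uniform $\ell$-tuples $I$ of distinct elements of $[n]$. For every polynomial-size circuit family and all large $n$, the advantage in distinguishing the pairs $(I,f(z_I))$ from the same tuples paired with independent uniform bits is at most $n^{-\nu}$.

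Applebaum and Lovett (2016) give candidate predicates and evidence for their security. Daniely and Vardi (2021) derive many hardness results in learning theory from a weaker version with constant advantage. The assumption concerns only random hypergraphs, so the counterexamples on particular expanders (Hair and Sahai, 2026) do not contradict it.

**Theorem 6.** *Under Assumption 5, for every efficient planner there is a constant $G$ with the following property. For every sufficiently large integer $H$, there is an instance with $\gamma=1-1/H$, rewards in $[0,2]$, and $N\le H^G$, such that*
$$\eta\le G/H,\qquad \alpha^{\mathsf T}v^*\ge H/G,$$
*and the expected return of the planner is at most $1$. In particular, its loss is at least $H^2\eta/(2G^2)$.*

On these instances Proposition 3 gives a loss of at most $4G+\delta$, so the obstacle is purely computational. For reactive planners we obtain the exact constant at every discount factor.

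**Theorem 7.** *Fix $\gamma$ and $\delta\in(0,1)$. Under Assumption 5, for every efficient reactive planner there are infinitely many instances with $\beta\le1/(2H)$ on which its loss is at least*
$$(1-\delta)\gamma H\ \ge\ (1-\delta)\frac{2\gamma}{(1-\gamma)^2}\,\beta .$$
*In these instances $B=2H$, and $k$ and $C$ depend only on $\gamma$, $\delta$, and the exponent $K$ of the planner.*

Both restrictions in Theorem 7 are needed. At a fixed discount factor, a planner that is not reactive can act near-optimally by sparse sampling (Kearns et al., 2002). The next result shows that $k$ must depend on $K$.

**Proposition 8.** *For fixed $\gamma,k,B,\delta$, there is a reactive planner with loss at most $2\gamma H\beta+\delta$ and running time polynomial in $N$. The exponent depends on $\gamma,k,B,\delta$.*

Residual minimization is already NP-hard with three actions and a fixed discount factor. Proposition 8 therefore also shows that hardness of the policy guarantee is a separate question.

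## 5. Construction of the Hard MDPs

Each action in our MDPs is a guess at a secret word. The number of correct symbols, called the *score*, is linear in the features. The best available guess always raises the score by exactly $\Delta$, so the score nearly solves the Bellman equation. Rewards begin after several consecutive guesses pass a test.

The main difficulty is that a state cannot record the past guesses, because $C$ would become too large. We instead encrypt the current score in the set of guesses available at the next step.

The construction uses $\ell$ and $f$ from Assumption 5, positive integers $n,h,T,\Lambda,\lambda$, integers $\theta,\Delta\ge\ell$, and a number $\kappa\in[0,1]$. Set
$$m=\theta+\Lambda\Delta\le n,\qquad c=\Delta/m .$$

### 5.1 Words

Let $\mathcal J$ be the family of $\ell$-element subsets of $[m]$, and let $D=|\mathcal J|$. A *word* $g$ has one bit $g(p,J,i)$ for each $J\in\mathcal J$, $p\in J$, and $i\in\{0,\dots,h+1\}$. It thus has $W=\ell D(h+2)$ bits.

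The *symbol* $g_p$ consists of the bits with first argument $p$. The *agreement* of two words is $\operatorname{agr}(g,w)=|\{p:g_p=w_p\}|$. Let $g[J,i]\in\{0,1\}^\ell$ list the bits $g(p,J,i)$ by increasing $p$, and define
$$\operatorname{tag}_J(g)=\big(f(g[J,i])\big)_{i=1}^h,\qquad \operatorname{pad}_J(g)=f(g[J,0])\oplus g(\max J,J,h+1).$$

Given $y\in\{0,1\}^{\mathcal J}$, the equation $\operatorname{pad}(g)=y$ determines the $D$ bits $g(\max J,J,h+1)$ from the others. It therefore has exactly $k=2^{W-D}$ solutions. We index them by their free bits as $g(y,a)$, for $a\in[k]$.

A word $g$ *passes* against $\tau=(\tau_J)_{J\in\mathcal J}$ if $\operatorname{tag}_J(g)=\tau_J$ for at least $\binom\theta\ell$ sets $J$. For an integer $\rho$, define $e^\rho\in\{0,1\}^{\mathcal J}$ by $e^\rho_J=1$ if and only if $\max J>\rho$.

**Lemma 9.** *Let $w$ be any word.*

1. *If $\ell\le\rho\le m$ and $y=\operatorname{pad}(w)\oplus e^\rho$, then $\max_a\operatorname{agr}(g(y,a),w)=\rho$.*
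2. *If $\operatorname{agr}(g,w)\ge\theta$, then $g$ passes against $\operatorname{tag}(w)$.*
3. *A fixed word passes against a uniform $\tau$ with probability at most $\epsilon=2^{D-h\binom\theta\ell}$.*

**Proof.** For the first claim, flip the bit $(\max J,J,h+1)$ of $w$ for every $J$ with $\max J>\rho$. The resulting word has pad $y$, and its first $\rho$ symbols are unchanged.

Conversely, suppose that $g$ agrees with $w$ on a set $A$ with $|A|>\rho$. Let $J$ consist of the $\ell$ largest elements of $A$. Then $\max J>\rho$, so $\operatorname{pad}_J(g)=\operatorname{pad}_J(w)\ne y_J$.

The second claim holds because the tags match on every $\ell$-subset of the agreeing positions. The third is a union bound over at most $2^D$ families of $\binom\theta\ell$ sets. ∎

### 5.2 States and Transitions

The MDP is specified by *seeds* $z_{t,J,i}\in\{0,1\}^n$ for $t\in[T]$, $J\in\mathcal J$, and $0\le i\le h+1$. A *context* is a tuple $I=(I_1,\dots,I_m)$ of distinct elements of $[n]$. Its secret word $w_t(I)$ in layer $t$ has the bits
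$$w_t(I)(p,J,i)=z_{t,J,i}(I_p).$$

A *node* in layer $t\in[T]$ is a triple $u=(t,I,g)$, and its score is $\rho(u)=\operatorname{agr}(g,w_t(I))$. Layer 0 has a single node $u_0$, with score 0. There are two kinds of states.

- A *search state* $(u,j,I')$ has a node in a layer $t<T$, a streak $j\in\{0,\dots,\Lambda-1\}$, and a context $I'$ for the next layer. It satisfies $\rho(u)\le\theta+j\Delta$.
- A *goal state* $(u,i,b,a^*)$ has a node, a phase $i\in\{0,\dots,\lambda\}$, a prize $b\in\{0,\dots,m\}$, and a marked action $a^*\in[k]$.

The last component of a state is always drawn uniformly and independently when the state is generated. We write a dot in its place.

Call $(t,j,\rho)$ *admissible* if $t\in[T]$, $0\le j<\Lambda$, and $0\le\rho\le\theta+j\Delta$. For such a triple, a context $I$, and an action $a$, the procedure $\operatorname{Enter}(t,j,\rho,I,a)$ works as follows.

1. Compute the *label*
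$$y=\operatorname{pad}(w_t(I))\oplus e^{\rho+\Delta},\qquad \tau=\operatorname{tag}(w_t(I)).\tag{1}$$
2. Set $u'=(t,I,g(y,a))$. Set $j'=j+1$ if $g(y,a)$ passes against $\tau$, and $j'=0$ otherwise.
3. If $j'=\Lambda$ or $t=T$, return the goal state $(u',0,\rho(u'),\cdot)$. Otherwise, return the search state $(u',j',\cdot)$.

A returned search state satisfies the required inequality by Lemma 9. After a pass, $\rho(u')\le\rho+\Delta\le\theta+j'\Delta$. After a failure, $\rho(u')<\theta$.

The initial state is $(u_0,0,\cdot)$. In a search state $(u,j,I')$ of layer $t$, the reward is 0, and action $a$ leads to $\operatorname{Enter}(t+1,j,\rho(u),I',a)$.

In a goal state with $i<\lambda$, the reward is $c$. The next state is $(u,i+1,b,\cdot)$ if the marked action is taken and $(u,i+1,0,\cdot)$ otherwise. When $i=\lambda$, the reward is $c+\kappa b/m$ and the next state is $(u,0,\rho(u),\cdot)$. These combination locks make $v^*$ follow the score without revealing it to the planner.

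### 5.3 Features and Approximation Error

There is one constant feature. There is also one feature for each $(t,p,\iota,\omega)$, where $t\in[T]$, $p\in[m]$, $\iota\in[n]$, and $\omega$ is a possible value of symbol $p$. Hence $d\le1+Tmn2^W$.

The features of a state depend only on its node. The constant feature is 1. The node $(t,I,g)$ has the value $1/m$ in each of the $m$ coordinates $(t,p,I_p,g_p)$, and all other entries are zero. We take $X=[0,H]\times[0,1]^{d-1}$ and $B=2H$.

Symbol $p$ of $w_t(I)$ depends on $I$ only through $I_p$. Give weight 1 to the coordinates that carry the correct symbol, weight $x_0\in[0,H]$ to the constant, and weight 0 to the rest. This represents $v=x_0+\rho(u)/m$. By Lemma 9, in every search state,
$$Lv=\gamma\,(v+c),\qquad 0\le\rho(u)/m+c\le1.\tag{2}$$

**Lemma 10.**

1. *If $\kappa=0$ and $c\ge1/2$, then $\beta\le1/(2H)$.*
2. *If $H\ge2(\lambda+1)$ and $\kappa=(1-\gamma^{\lambda+1})/\gamma^\lambda$, then $\kappa\le1$ and*
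$$\eta\le\frac{\max\{2(\lambda+1),\,1/c\}}H,\qquad \alpha^{\mathsf T}v^*\ge cH-\frac1{cH}.$$

**Proof.** Write $\rho=\rho(u)$. For the first claim, take $x_0=cH-1/2$. The residual $v-Lv$ is $(\rho/m-1/2)/H$ in goal states. By (2), it is $(\rho/m+c-1/2)/H$ in search states. Both have absolute value at most $1/(2H)$.

For the second claim, take $x_0=cH$. Since $\gamma^\lambda\ge1-\lambda/H\ge1/2$, we have $\kappa\le2(\lambda+1)/H\le1$. In a goal state it is optimal to take the marked action. Summing the prizes gives
$$v^*(u,i,b,a^*)=cH+\gamma^{\lambda-i}\kappa\,b/m+\gamma^{\lambda+1-i}\rho/m .$$
Thus $|v-v^*|\le\kappa$ in all goal states, and $v=v^*$ in those returned by Enter.

We prove by backward induction on the layer that
$$0\le v-v^*\le\frac{m-\rho}{\Delta H}\tag{3}$$
in search states and in goal states returned by Enter. The latter case has just been shown. In a search state, (2) gives $v-Lv=(\rho/m+c)/H\in[0,1/H]$. The induction hypothesis implies $v^*=Lv^*\le Lv\le v$. A greedy action leads to the score $\rho+\Delta$, so
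$$v^*\ge Lv-\frac{m-\rho-\Delta}{\Delta H}\ge v-\frac{m-\rho}{\Delta H}.$$
This proves (3). Both bounds follow, because $v=cH$ in the initial states. ∎

## 6. Sampling Guarantees

This section defines a distribution that covers all policies, and then shows that samples from it do not help an efficient planner.

### 6.1 Coverage

With probability $1/2$, the distribution $\mu$ draws from $\alpha$. Otherwise, it draws an admissible triple, a context, and an action uniformly and independently, and calls Enter. If the result is a goal state, its phase and prize are replaced by independent uniform ones.

**Lemma 11.** *For every choice of seeds, Assumption 1 holds with $C=2T\Lambda(m+1)^2(\lambda+1)k$.*

**Proof.** In layer 0, we have $\alpha\le2\mu$. Let $Z$ be the number of contexts. A trajectory calls Enter at most once in each later layer, with a context that was drawn uniformly. Under any policy, a given tuple of arguments therefore occurs with probability at most $1/Z$. The distribution $\mu$ uses that tuple with probability at least $1/(2T\Lambda(m+1)kZ)$. Summing over the arguments proves the bound for search states.

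For a goal state with node $u$, sum over the arguments that return a goal state with this node. The marked action is uniform both on the trajectory and under $\mu$. Under $\mu$, the required phase and prize have probability $1/((\lambda+1)(m+1))$, which accounts for the remaining factor. ∎

### 6.2 Information in the Samples

Draw the seeds uniformly and independently, and run a planner until $s_{T-1}$ is generated. Say that it *succeeds* if $s_{T-1}$ is a goal state. Search states pay nothing and all rewards are at most 2, so
$$\text{expected return}\le2H\big(\Pr(\text{success})+\gamma^T\big).\tag{4}$$
The *descendants* of $s_0$ are the states generated from it by sequences of real or simulated transitions.

**Lemma 12.** *Let $\ell,f,\nu$ correspond to $q$ in Assumption 5. Suppose that $N$, $T$, and the running time of the planner are bounded by a fixed polynomial in $n$. Suppose also that at most $Q\le n^q/2$ states are generated, of which at most $Q_0$ are descendants of $s_0$. Then, for all large $n$,*
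$$\Pr(\mathrm{success})\le Qk^{-\lambda}+TD(h+1)n^{-\nu}+Q_0\epsilon^\Lambda .$$
*If $\kappa=0$, the first term can be omitted.*

**Proof.** We modify the experiment in three steps.

*Step 1: removing the prizes.* A *fresh cycle* begins whenever a transition sets the phase to 0 and the prize to $\rho(u)$. The partial cycle in which a draw from $\mu$ starts is not fresh. Modify the experiment so that fresh cycles begin with prize 0, and run both versions with the same randomness.

The observations agree unless the planner reaches phase $\lambda$ of a fresh cycle by $\lambda$ marked actions. In the modified experiment, the marked actions of fresh cycles affect no observation. Given all observations and choices of the planner, they are independent and uniform. A union bound over the generated states shows that the success probability changes by at most $Qk^{-\lambda}$. If $\kappa=0$, it does not change.

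*Step 2: randomizing the labels.* A context is drawn either as the last component of a search state or within a draw from $\mu$. In both cases, that draw is used with a single triple $(t,j,\rho)$. We can therefore attach the label (1) to the context when it is drawn. There are at most $2Q\le n^q$ draws.

After Step 1, the seeds affect samples and transitions only through these labels. Indeed, $I$ and $y$ determine the next features under every action, and $\tau$ then determines the next streak. The score of a node in layer $t$ is used only to compute labels for layer $t+1$.

Let $E_t$ be the experiment in which every context drawn for a layer greater than $t$ receives an independent uniform label. Thus $E_T$ is the experiment after Step 1. In $E_t$, no score in layer $t$ or later is needed. For $0\le i\le h$, the seed $z_{t,J,i}$ is therefore used only to compute the bit $f(w_t(I)[J,i])$ for each context $I$ drawn for layer $t$.

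Replace these bits by independent uniform bits, one pair $(J,i)$ at a time. Two consecutive experiments yield a distinguisher for Assumption 5, as follows. It draws all other seeds itself. Whenever it needs a context for layer $t$, it places the next challenge tuple in the positions $J$ and fills the other positions uniformly with distinct unused indices. It uses the challenge bit in place of $f(w_t(I)[J,i])$. Finally, it reports whether the planner succeeds.

This simulates one of the two experiments exactly, depending on the kind of challenge. It takes polynomial time, and its own randomness can be fixed by averaging. Each replacement thus changes the success probability by at most $n^{-\nu}$ for large $n$. The bound holds for all replacements at once, because a circuit family may select the worst one for each $n$.

After $D(h+1)$ replacements, the tags and pads for layer $t$ are independent and uniform. Each pad masks a single vector $e^{\rho+\Delta}$, which was determined before the pad was drawn. Hence the labels are independent and uniform as well, and we have reached $E_{t-1}$. Passing from $E_T$ to $E_0$ changes the success probability by at most $TD(h+1)n^{-\nu}$.

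*Step 3: uniform labels.* Compare $E_0$ with an experiment $E'$ in which descendants of $s_0$ remain search states in all layers before $T$, whatever their streak. The two agree until some descendant is created by $\Lambda$ consecutive passes. Success in $E_0$ requires this event.

In $E'$, the tags attached to $s_0$ and its descendants affect no observation. Condition on all other randomness. This fixes the tree of descendants and the words guessed along its edges. The last $\Lambda$ edges leading to any one descendant use $\Lambda$ independent uniform tags. By Lemma 9, all of these guesses pass with probability at most $\epsilon^\Lambda$. A union bound gives $Q_0\epsilon^\Lambda$. ∎

### 6.3 Proofs of the Theorems

**Proof of Theorem 6.** Let $K$ be the exponent of the planner, rounded up to an integer. Set $q=7K+2$, and take $\ell,f,\nu$ from Assumption 5. Choose the constants
$$\Lambda=2\ell4^\ell q,\qquad \Delta=\ell,\qquad \theta=\Lambda\ell,\qquad \lambda=2q .$$
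Then $m=2\theta$ and $c=1/(2\Lambda)$. Given a large $H$, take $T=H^2$ and choose $\kappa$ as in the second part of Lemma 10. Set $n=2^W$, where $h$ is the least positive integer for which $n^\nu\ge H^4$.

We have $h=\Theta(\log H)$, $n=O(H^{4/\nu})$, $T\le\sqrt n$, and $\sqrt n\le k\le n$. For large $H$, it follows that $d\le n^3$ and $C\le n^2$. The input and each sample have $O((d^2+kd)\log n)$ bits, so $N\le n^7$. We may therefore take
$$Q_0=Q=T(n^{7K}+1)\le n^{q-1}.$$
In particular, $Qk^{-\lambda}\le1/n$.

Since $\theta\ge2\ell$,
$$\frac1D\binom\theta\ell=\prod_{i=0}^{\ell-1}\frac{\theta-i}{2\theta-i}\ge4^{-\ell}.$$
For large $h$, this gives
$$\log_2\epsilon\le D(1-h4^{-\ell})\le-\frac{D(h+2)}{2\cdot4^\ell}=-\frac{W}{2\ell4^\ell}.$$
Hence $\epsilon^\Lambda\le n^{-q}$. Lemma 12 now bounds the success probability by
$$\frac2n+\frac{D(h+1)}{H^2}=O\!\left(\frac{\log H}{H^2}\right).$$

Since $\gamma^T\le e^{-H}$, inequality (4) shows that the expected return tends to zero. It is thus at most 1 for some choice of seeds. For every choice, Lemma 10 gives $\eta\le2\Lambda/H$ and $\alpha^{\mathsf T}v^*\ge H/(2\Lambda)-2\Lambda/H$. The claims hold with $G=\max\{4\Lambda,29/\nu\}$, and the loss is at least $H/G-1\ge H/(2G)\ge H^2\eta/(2G^2)$. ∎

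**Proof of Theorem 7.** Choose $q,\ell,f,\nu$ as above. Set $\Lambda=\lambda=1$, $\kappa=0$, and $\theta=\ell$. Choose $\Delta\ge\ell$ so that $c\ge1-\delta/2$. Next, choose $T\ge2$ with $\gamma^T\le\gamma\delta/16$, and then $h$ with $T\epsilon\le\gamma\delta/16$. These parameters, and hence $k$ and $C$, do not depend on $n$.

Lemma 10 gives $\beta\le1/(2H)$. In every initial state, some action yields the score $\Delta\ge\theta$. It passes and leads to a goal state, so $\alpha^{\mathsf T}v^*=\gamma cH$.

For large $n$, we again have $N\le n^7$ and $Q\le n^{q-1}$. A reactive planner generates no descendants of $s_0$ beyond the controlled trajectory, so $Q_0\le T$. The middle term in Lemma 12 is at most $\gamma\delta/8$ for large $n$. By (4), some choice of seeds gives an expected return of at most $\gamma H\delta/2$. The loss is then at least $\gamma cH-\gamma H\delta/2\ge(1-\delta)\gamma H$. ∎

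**Remark 13.** Both theorems also hold when states have visible names. Split each state into $2^n$ equivalent copies, entered uniformly, and name all copies by a uniformly random injection into strings of length $O(n)$. This preserves $\eta$, $\beta$, and $C$. Except with probability $Q^22^{-n}$, no copy is generated twice. The names are then distinct random strings that the planner could have drawn itself.

## 7. Discussion and Related ADP Methods

The closest earlier lower bounds are of three kinds. The NP-hardness theorem of Petrik and Zilberstein (2010) restricts the output to be a representable value function. Our results use a stronger complexity assumption and allow any policy representation. Kane et al. (2022, 2023) prove hardness for arbitrary policies with exactly linear value functions, but provide no covering distribution. With one, Proposition 4 solves the exact case efficiently. Du et al. (2020) and Weisz et al. (2021) prove exponential query lower bounds, also without coverage. In our setting, polynomially many queries suffice by Proposition 3.

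Cryptographic hardness of exploration in block MDPs and their generalizations is due to Golowich et al. (2024) and Rohatgi and Foster (2025). Rohatgi et al. (2025) show that limited computation can amplify misspecification in imitation learning. Encoding a random hyperedge by indicator features and enumerating assignments to it follows Daniely and Vardi (2021). Combination locks and hybrid arguments are standard. The new ingredient is Lemma 9, which hides a prescribed number in the exact maximum of finitely many linear functions. It lets one linear function nearly satisfy the Bellman equation in every state while remaining hard to find.

Approximate linearity of state values is a strong condition to grant the planner. It implies that the optimal action values are within $\gamma\eta$ of $r_a(s)+\gamma\psi(s,a)^{\mathsf T}x$, which is linear in the one-step sample. Theorem 6 thus applies when both kinds of value function are nearly linear.

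Several methods do save a factor of $H$. The method of Petrik (2012) still requires nonconvex optimization. That of Petrik and Subramanian (2014) is restricted to aggregation. The nonstationary policies of Scherrer and Lesner (2012) need a small approximation error at every iteration. Under Assumption 5, such conditions cannot all be dropped. The efficient simulator-based method of Mhammedi et al. (2024) assumes, among other things, that one distribution covers each individual transition. This is stronger than Assumption 1, and our lower bounds do not address it.

## 8. Conclusion and Future Work

Assuming local pseudorandom generators, the factor $1/(1-\gamma)$ that global residual minimization gains over approximate linear programming cannot be recovered in the worst case by any efficient planner with a black-box simulator. For efficient reactive planners, $2\gamma/(1-\gamma)^2$ is exactly the best factor on the minimal Bellman residual.

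Two questions remain open. The instances of Theorem 6 have polynomially many actions, and we do not know the best loss achievable in time polynomial in $H$ with two actions. We also do not know whether the lower bound persists when the planner can read the program of the simulator.

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303, 2021.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 2004.
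- S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
- N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
- I. Hair and A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479, 2026.
- D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.
- M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
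- D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.
- S. Li, A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.
- Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- M. Petrik. Approximate dynamic programming by minimizing distributionally robust bounds. arXiv:1205.1782, 2012.
- M. Petrik and D. Subramanian. RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. NIPS, 2014.
- M. Petrik and S. Zilberstein. Global optimization for value function approximation. arXiv, 2010.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- D. Rohatgi and D. Foster. Necessary and sufficient oracles. arXiv:2502.08632, 2025.
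- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NIPS, 2012.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.
- R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. arXiv:2007.06184, 2020.
- G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- R. Williams and L. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

## Appendix A. Proofs

We use two standard consequences of bounds on the VC dimension and the pseudo-dimension (Anthony and Bartlett, 1999). For a parameter $x\in\mathbb R^p$, both hold with probability at least $1-\zeta$ after $\mathrm{poly}(b,p,1/\zeta)$ independent samples.

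- **(U1)** Consider events given by a fixed Boolean combination of $b$ inequalities that are affine in $x$. Every such event that contains no sample has probability at most $\zeta$.
- **(U2)** Consider functions that are linear in $x$, clipped to $[0,1]$, and multiplied by a fixed function bounded by 1. All their sample means are within $\zeta$ of their expectations.

Let $v^\circ=\Phi x^\circ$ attain $\beta$, and let $P_*$ be the transition matrix of an optimal policy. For any $v$ with greedy policy $\pi$,
$$v^*-v\le\sum_{t\ge0}(\gamma P_*)^t(Lv-v),\qquad v-v_\pi=\sum_{t\ge0}(\gamma P_\pi)^t(v-Lv).\tag{5}$$
Every loss is at most $2B$, as is the residual of every $v\in\mathcal M$.

### A.1 Proof of Proposition 3

This is a sampled form of the bound of Williams and Baird (1993). The minimizer $v$ has residual at most $\beta$ on the sample. By (U1), with probability at least $1-\zeta$, the set on which $|v-Lv|>\beta$ has $\mu$-measure at most $\zeta$. Add the two relations in (5). The terms with $t=0$ cancel, and Assumption 1 gives
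$$\alpha^{\mathsf T}(v^*-v_\pi)\le\sum_{t\ge1}\gamma^t\alpha^{\mathsf T}(P_*^t+P_\pi^t)|v-Lv|\le2\gamma H(\beta+2BC\zeta).$$
The failure event adds at most $2B\zeta$ to the expected loss. Take $\zeta=\delta/(6HBC)$. ∎

### A.2 Proof of Proposition 4

The planner combines constraint sampling (de Farias and Van Roy, 2004) with the idea of adapting the objective to the greedy policy (de Farias and Van Roy, 2003; Li et al., 2026). Suppose first that a number $\bar\beta\ge\beta$ is known. Sample states from $\mu$, and let
$$Y=\{x\in X:\ \Phi x\ge L\Phi x-\bar\beta\text{ on the sampled states}\}.$$
This polytope contains $x^\circ$. By (U1), with probability at least $1-\zeta$, every $x\in Y$ violates the inequality on a set of $\mu$-measure at most $\zeta$. Condition on this event.

For $j=1,\dots,R$, let $x_j$ be the Euclidean projection of $-(B/\sqrt R)\sum_{i<j}\xi_i$ onto $Y$. Let $\pi_j$ be greedy for $v_j=\Phi x_j$. Draw $s$ from the normalized discounted visitation distribution $u_j$ of $\pi_j$ by a rollout of geometric length, and set $\xi_j=\psi(s,\pi_j(s))$.

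Lazy online gradient descent with step size $\sigma$ has regret at most $\|x^\circ\|_2^2/(2\sigma)+\sigma\sum_j\|\xi_j\|_2^2$ against $x^\circ$ (Shalev-Shwartz, 2012). Hence
$$\sum_j\xi_j^{\mathsf T}(x_j-x^\circ)\le2Bd\sqrt R.\tag{6}$$
Because $\pi_j$ is greedy for $v_j$,
$$\begin{aligned}\alpha^{\mathsf T}(v^*-v_{\pi_j})&=Hu_j^{\mathsf T}(v^*-L_{\pi_j}v^*)\\&\le\gamma H\,u_j^{\mathsf T}\big[P_*(v^*-v_j)+P_{\pi_j}(v_j-v^\circ)+P_{\pi_j}(v^\circ-v^*)\big].\end{aligned}$$

We bound the $u_j$-averages of the three terms in brackets. Assumption 1 gives $u_j^{\mathsf T}P_*^t\le C\mu^{\mathsf T}$, so (5) bounds the first by $H(\bar\beta+2BC\zeta)$. The second is the conditional expectation of $\xi_j^{\mathsf T}(x_j-x^\circ)$. The third is at most $H\beta$. By (6), a uniformly chosen $\pi_j$ has expected loss at most
$$2\gamma H^2\bar\beta+2H^2BC\zeta+2HBd/\sqrt R .$$

Abort if any rollout exceeds $1+H\ln(R/\zeta)$ steps, which happens with probability at most $\zeta$. The two failure events add at most $4B\zeta$. Polynomial values of $R$ and $1/\zeta$ thus give an expected loss of at most $2\gamma H^2\bar\beta+\delta/3$.

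Finally, run this procedure for each $\bar\beta$ on a grid of spacing $\delta/(6H^2)$ covering $[0,2B]$, skipping empty polytopes. Estimate the returns of the resulting policies by polynomially many rollouts, and keep the best. The grid and the selection each add at most $\delta/3$. ∎

### A.3 Proof of Proposition 8

We combine polynomial lifting (Shalev-Shwartz et al., 2011), the sequence form of a policy (Koller et al., 1994), and random trajectories (Kearns et al., 1999).

Consider the following policy $\pi^\circ$. For each action $a$, it tosses $R$ coins with bias $((L_av^\circ)(s)+B)/(2B)$, and it takes the first action with the most heads. The implied estimates of $L_av^\circ$ have standard deviation at most $B/\sqrt R$, so $L_{\pi^\circ}v^\circ\ge Lv^\circ-2kB/\sqrt R$. The argument of Section A.1 then bounds its loss by $2\gamma H\beta+2HkB/\sqrt R$. Choose constants $R$ and $T$ so that both the last term and $2B\gamma^T$ are at most $\delta/4$.

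For $t<T$ and actions $a_0,\dots,a_t$, the product $\prod_{i\le t}\pi^\circ(s_i,a_i)$ is a polynomial of degree at most $kRT$ in the one-step samples of $s_0,\dots,s_t$. Consider all families $w=(w_{a_0\dots a_t})$ of polynomials in these variables with this degree bound, and let $w_\emptyset=1$. Such a family has $d^{O(1)}$ coefficients. Call it *valid* on a trajectory if, for every $t<T$,
$$w_{a_0\dots a_{t-1}a}\ge0\ \text{ for all }a,\qquad\sum_aw_{a_0\dots a_{t-1}a}=w_{a_0\dots a_{t-1}}.$$
Its *payoff* is $\sum_{t<T}\gamma^tk^{t+1}\bar w_{a_0\dots a_t}r_{a_t}(s_t)$, where the bar denotes clipping to $[0,1]$. Under uniformly random actions, the expected payoff of the family given by $\pi^\circ$ is the $T$-step return of $\pi^\circ$.

Draw trajectories with uniformly random actions, and maximize the average payoff subject to validity on all of them. This is a feasible linear program, since validity makes the clipping inactive. By (U1) and (U2), polynomially many trajectories ensure the following with probability at least $1-\zeta$. The solution is valid on a new uniform trajectory with probability at least $1-\zeta$, and its expected payoff is at least the $T$-step return of $\pi^\circ$ minus $2k^TB\zeta$.

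The planner takes action $a$ with probability $w_{a_0\dots a_{t-1}a}/w_{a_0\dots a_{t-1}}$ as long as the validity conditions hold, and it acts uniformly afterwards. The likelihood ratio of its first $t+1$ actions to uniform actions lies in $[0,k^{t+1}]$, and it equals $k^{t+1}w_{a_0\dots a_t}$ on valid trajectories. Its $T$-step return is therefore within $k^TB\zeta$ of the expected payoff. The total loss is at most $2\gamma H\beta+\delta/2+5k^TB\zeta$, and $\zeta=\delta/(10k^TB)$ completes the proof. ∎
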